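# Sharp Training Times for In-Context Nonlinear Regression with Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long a one-layer softmax transformer takes to learn regression in context when its tokens are drawn from $K$ features. Li, Duan and Liang stated that gradient descent (GD) reaches loss $\epsilon^2$ in polynomial time for all non-degenerate Lipschitz tasks. We show that this is false, and we prove what holds instead. For orthonormal features of comparable frequency and arbitrary tasks of unit scale, GD with a stable step size always reaches loss $\epsilon^2$, but its worst-case time is $\Theta(1/\epsilon)^K$. The lower bound already holds when the frequencies differ by one percent. For tasks satisfying an alignment condition, the time at step size $\eta$ is $\Theta((K^2+K\epsilon^{-2})/\eta)$, which extends the known bound for isotropic linear tasks and makes it tight. Finally, preconditioning by the attention weights handles all linearly independent features and all tasks of unit scale. For comparable frequencies it needs $O(\epsilon^{-2}\log(K/\epsilon))$ steps, or $O(\log(K/\epsilon))$ under a constant margin, with prompts of nearly optimal length $O(K\log(K/\epsilon))$.

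## 1 Introduction

A trained transformer can solve a new task from the examples in its prompt, with no change to its weights [1]. Garg et al. [2] proposed studying this ability, called *in-context learning* (ICL), by training on prompts generated from a random function.

The training dynamics of softmax attention in this framework were analyzed by Huang, Cheng and Liang [3], for isotropic linear tasks on $K$ orthonormal features. Li, Duan and Liang [4] considered non-degenerate $L$-Lipschitz tasks on features at mutual distance $\Theta(\Delta)$, each of frequency $\Theta(1/K)$. Their Theorems 1 and 2 assume prompt length $N=\Omega(K^3)$ and $K=\Omega(1/\epsilon)$. They state that GD reaches loss $O(\epsilon^2)$ within

$$\Theta\Big(\frac{K\log(K/\epsilon)}{\eta\delta^2L^2\Delta^2}\Big)\qquad\text{or}\qquad\Theta\Big(\frac{K\log(KL\Delta/\epsilon)}{\eta\epsilon\delta^2L^2\Delta^2}\Big)\tag{1}$$

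steps, according to whether $L$ is below or above $\Theta(1/(\Delta\delta))$. Here $\delta\ge\sqrt{20K/N}$ is a concentration parameter.

We ask two questions. (1) What is the true training time of GD for general tasks? (2) Can the same model be trained quickly on all tasks, without orthogonality? Both bounds in (1) turn out to fail, so our answers replace them. Our contributions are as follows.

- *Tight Rate for Aligned Tasks.* For a class of correlated tasks that contains those of [3], we determine the training time of GD up to constants. This removes both logarithmic factors from the bound of [3] and allows nearly linear prompt length (Theorem 1).

- *Worst-Case Time of Gradient Descent.* On orthonormal features we prove convergence for every task distribution, with no non-degeneracy assumption. A lower bound has the same exponent $K$ (Theorem 2) and refutes (1) in both regimes (Corollary 1).

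- *Fast Training for All Tasks and Non-Orthogonal Features.* With a preconditioner that uses no labels, the number of steps is logarithmic in $K$ and independent of the conditioning of the features. The restriction $K=\Omega(1/\epsilon)$ disappears, and the prompt length drops from $K^3$ to nearly linear (Theorem 3).

- *Analysis Technique.* We charge the movement of every attention weight to one monotone quantity with a total budget of one. This controls the discrete dynamics on finite prompts without any symmetry between features.

## 2 Related Works

**In-context learning.** Training guarantees are known for linear attention on linear tasks [5], for multi-head softmax attention on tasks with a shared representation [6], and for nearest-neighbor prediction [7]. Recent results on nonlinear ICL [8, 9] concern approximation and statistical rates.

**Theoretical analysis of ICL learning dynamics.** The closest works are [3] and [4], whose model we use. For balanced orthonormal features, [3] obtains excess loss $\epsilon^2$ in

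$$O\Big(\frac{K^2\log K}{\eta}+\frac{K\log(K/\epsilon)}{\eta\epsilon^2}\Big)\tag{2}$$

steps, assuming $N\ge\mathrm{poly}(K)$ and $\log(1/\epsilon)\ll\mathrm{polylog}(K)$. The reduction to bilinear attention weights and the monotonicity of the target weight come from [3]. The gradient formula for general tasks appears in [4]. Deng et al. [10] study distribution shift in the isotropic model and also use the conservation of the sum of the weights. Goel, Soltanolkotabi and Bartlett [11] obtain geometric convergence with a different preconditioner, for one fixed linear model with Gaussian inputs.

**Optimization through a softmax.** Several of our ideas have precedents in the study of policy gradients. Mei et al. prove $1/t$ upper and lower bounds through Łojasiewicz-type inequalities [12], and our Phase II follows that approach. They also identify plateaus caused by initialization [13]. Exponential lower bounds are known for multi-state Markov decision processes [14], and attention can converge to locally optimal tokens in classification [15]. Varre, Rofin and Flammarion [16] use exponentials of negated logits to prove order preservation, and we work in the same variables. Our preconditioner and its potential function adapt exponentiated and natural gradient methods [17, 18], with growing step sizes as in [19]. The additional difficulty is that our loss averages over random prompts, each with its own softmax normalization.

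**Notations.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathcal D)$, where $\mathcal D$ is the task distribution. Vector norms carry a subscript. A superscript $+$ denotes the value after one training step. The positive constants $c$ (small) and $C$ (large) may change between occurrences. They depend only on the parameters $\rho$ and $\theta$ introduced below, where these are present.

## 3 System Model

### 3.1 In-Context Learning Problem Setup

Fix features $v_1,\dots,v_K\in\mathbb R^d$, with $K\ge3$, and positive frequencies $p_1,\dots,p_K$ summing to one. The tokens $x_1,\dots,x_N,x_{\rm query}$ are independent, and each equals $v_k$ with probability $p_k$. A task $f\sim\mathcal D$ is drawn independently of them and gives the labels $y_i=f(x_i)$.

**Tasks.** For $B>0$ and $\gamma\ge0$, we write $\mathcal D\in\mathcal F(B,\gamma)$ if the following two conditions hold.

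- *Spread:* $\|f(v_j)-f(v_k)\|\le B$ for all $j,k$.
- *Margin:* each $f(v_k)$ is at $L^2(\mathcal D)$-distance at least $\gamma$ from the convex hull of $\{f(v_j):j\ne k\}$.

The margin condition is vacuous for $\gamma=0$. In particular, every task distribution of [4] lies in $\mathcal F(B,0)$ with $B=O(L\Delta)$. That paper calls an $L$-Lipschitz $f$ *non-degenerate* if every $k$ has some $j\neq k$ with $|f(v_j)-f(v_k)|=\Theta(L)\|v_j-v_k\|_2$.

For a target accuracy $0<\epsilon\le B/2$, put

$$\kappa=\frac{B}{\max\{\gamma,\epsilon\}}.$$

### 3.2 One-Layer Transformer

As in [3, 4], the trainable parameter is $Q\in\mathbb R^{d\times d}$, and

$$\hat y=\frac{\sum_{i=1}^N e^{x_i^\top Qx_{\rm query}}\,y_i}{\sum_{i=1}^N e^{x_i^\top Qx_{\rm query}}},\qquad \mathcal L(Q)=\frac12\,\mathbb E\big(\hat y-f(x_{\rm query})\big)^2 .$$

Training starts at $Q^{(0)}=0$. The *training time* is $T(\epsilon)=\min\{t:\mathcal L(Q^{(t)})\le\epsilon^2\}$.

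**Gradient descent.** GD sets $Q^+=Q-\eta\nabla\mathcal L(Q)$. We analyze it under the assumption

$$\text{the }v_k\text{ are orthonormal},\qquad p_{\max}\le\rho\,p_{\min},\qquad 0<\eta\le\frac1{p_{\max}B^2}.\tag{G}$$

The last inequality is the usual stability condition, since $\mathcal L$ is $p_{\max}B^2$-smooth by Lemma 2.

**Preconditioned gradient descent.** Let $x,x',\tilde x$ be independent tokens, and define

$$\omega_Q(x,x')=\frac{e^{x^\top Qx'}}{\mathbb E_{\tilde x}\,e^{\tilde x^\top Qx'}},\qquad \tau=2^{-13}(\epsilon/B)^3p_{\min}.$$

The preconditioned step is $Q^+=Q+D$, where $D$ is any minimizer of

$$\operatorname{tr}\big(D^\top\nabla\mathcal L(Q)\big)+\frac1{2\eta}\,\mathbb E\Big[\big(\omega_Q(x,x')+\tau\big)(x^\top Dx')^2\Big].\tag{3}$$

The step size is recomputed at each iteration as

$$\eta=\frac1{32B^2s},\qquad s=\max\Big\{\tau,\ \max_k\big(1-p_k\,\omega_Q(v_k,v_k)\big)\Big\}.$$

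Each step uses one gradient of the unchanged loss and solves one linear system. The method does not need to know $\gamma$.

## 4 Main Results of ICL Convergence

Write $\mathcal L=\sum_kp_k\mathcal L_k$, where $\mathcal L_k$ is the loss conditional on $x_{\rm query}=v_k$. Fix $k$, let $n_j$ count the prompt tokens equal to $v_j$, and put

$$q_j=v_j^\top Qv_k,\qquad a_j=\frac{n_je^{q_j}}{\sum_in_ie^{q_i}},\qquad \phi_j=f(v_j)-f(v_k),\qquad r=\sum_ja_j\phi_j .$$

Thus $a_j$ is the total attention paid to feature $j$, and $r$ is the prediction error.

**Lemma 1.** *We have $\mathcal L_k=\frac12\mathbb E\|r\|^2$, where the expectation is over the counts. If $\mathcal D\in\mathcal F(B,\gamma)$, then $\gamma(1-a_k)\le\|r\|\le B(1-a_k)$.*

The proof is in Appendix A. We first identify a regime in which GD is fast. Let $f_0$ be any real function of the task, for example $0$ or the average of the $f(v_j)$. Set $\Sigma_{jk}=\langle f(v_j)-f_0,\,f(v_k)-f_0\rangle$.

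**Theorem 1 (Aligned regime).** *Fix $\rho\ge1$ and $\theta\in(0,1)$. Assume (G), $\mathcal D\in\mathcal F(B,\theta B)$, $\|\Sigma\|_{\rm op}\le cKB^2$, and*

$$p_j\Sigma_{jk}\le(1-\theta)\,p_k\Sigma_{kk}\qquad\text{for all }j\ne k.\tag{4}$$

*If $\epsilon\le cB$ and $N\ge CK\log(KB/\epsilon)$, then GD has*

$$T(\epsilon)=\Theta\Big(\frac{K^2}{\eta B^2}+\frac K{\eta\epsilon^2}\Big).$$

The proof is in Appendix B. Condition (4) ensures that the target weight initially grows faster than every other weight. For large $K$, the theorem covers the case $\Sigma=I$ of [3], where it improves (2) to the exact order. With uniform frequencies and large $K$, it also covers every $\Sigma$ with constant diagonal and bounded condition number.

For general tasks, GD still converges, but it can be exponentially slower.

**Theorem 2 (General regime).** *Fix $\rho>1$, and let $N\ge CK^2\log(B/\epsilon)$.*

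*(a) Under (G), for every $\mathcal D\in\mathcal F(B,\gamma)$, GD has*

$$T(\epsilon)\le\frac K{\eta B^2}(C\kappa)^K+\frac{CK}{\eta\epsilon^2}.$$

*(b) Let $K\ge8$ be even and $\kappa\ge C$. There are frequencies with $p_{\max}\le\rho p_{\min}$ and a distribution $\mathcal D\in\mathcal F(B,\gamma)$ on orthonormal features such that, for every $\eta$ allowed by (G), GD has*

$$T(\epsilon)\ge\frac K{\eta B^2}(c\kappa)^K+\frac{cK}{\eta\epsilon^2}.$$

*Every $f$ in the support of $\mathcal D$ satisfies $cB\le\max_j|f(v_j)-f(v_k)|\le B$ for all $k$.*

The proof is in Appendix C. In particular, for $\gamma=0$ and fixed even $K\ge8$, the worst-case time has the exact order $\epsilon^{-K}$.

**Corollary 1.** *Fix $\rho>1$. Let $K$ be even and sufficiently large, $N\ge K^3$ and $L>0$. Take orthonormal features, so that $\Delta=\sqrt2$. There are frequencies with $p_{\max}\le\rho p_{\min}$ and a distribution over non-degenerate $L$-Lipschitz tasks such that GD with any $\eta\le1/(p_{\max}L^2\Delta^2)$ satisfies*

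$$\mathcal L(Q^{(t)})\ge cL^2\Delta^2\qquad\text{for all }t<\frac{2^K}{\eta L^2\Delta^2}.$$

To compare with (1), take $N=K^3$, $\epsilon=1/K$ and $\delta=\sqrt{20}/K$. Then $L=1$ contradicts the first bound, and $L=K$ contradicts the second. The argument in [4] breaks in its Lemma 3, which takes each off-target weight to be of order $q_k/K$. In our example, one off-target weight reaches order $K$ while $q_k$ stays bounded.

Preconditioning removes the exponential cost, and it needs neither orthogonality nor balance.

**Theorem 3 (Preconditioned training).** *Let the features be linearly independent, let the frequencies be arbitrary, and let $\mathcal D\in\mathcal F(B,\gamma)$ with $\gamma\ge0$. If $N\ge\frac C{p_{\min}}\log\frac B{\epsilon p_{\min}}$, then method (3) never increases the loss, and*

$$T(\epsilon)\le C\kappa^2\log\frac B{\epsilon p_{\min}}.$$

*Here $C$ is an absolute constant.*

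The proof is in Appendix D. For $p_{\min}=\Theta(1/K)$ and $\gamma=\Theta(B)$, the time is $O(\log(KB/\epsilon))$. By Theorem 2(b), GD can need $2^K$ steps on such tasks.

As in [3, 4], a small loss transfers to unseen tasks.

**Proposition 1.** *Let $\mathcal D\in\mathcal F(B,\gamma)$ with $\gamma>0$, and suppose $\mathcal L(Q)\le\epsilon^2$. On any function whose values on the features differ by at most $B'$, the model has mean squared error at most $2(B'\epsilon/\gamma)^2$.*

Neither the prompt length nor linear independence can be dropped from Theorem 3.

**Proposition 2.** *(a) For uniform frequencies, there is $\mathcal D\in\mathcal F(B,B/2)$ on which any predictor with loss at most $\epsilon^2$ needs $N\ge(K-1)\log(B^2/(8\epsilon^2))$.*

*(b) For the features $\pm e_1,\dots,\pm e_d$, with $d\ge2$ and uniform frequencies, there is $\mathcal D\in\mathcal F(\sqrt2,0)$ on which GD and method (3) both keep the loss at least $1/8$ forever.*

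Both propositions are proved in Appendix E.

## 5 Analysis of Convergence Dynamics

Dividing $f,\gamma,\epsilon$ by $B$ and multiplying $\eta$ by $B^2$ leaves the iterates unchanged. The scale of the tasks therefore acts only through the units of step size and accuracy. **From now on, $B=1$** and the query index $k$ is fixed.

### 5.1 Gradients of Attention Weights

Regard $\mathcal L_k$ as a function of $q\in\mathbb R^K$, and let $g=-\nabla_q\mathcal L_k$.

**Lemma 2.** *We have $g_j=\mathbb E[a_j\langle r-\phi_j,r\rangle]$. Consequently,*

$$g_k=\mathbb E[a_k\|r\|^2]\ge0,\qquad\sum_jg_j=0,\qquad|g_j|\le\mathbb E[a_j\|r\|]\le1 .$$

*For every $u\in\mathbb R^K$, with $\operatorname{Var}_a(u)$ the variance of its entries under the weights $a$,*

$$|u^\top\nabla^2\mathcal L_k\,u|\le2\,\mathbb E[(1-a_k)\operatorname{Var}_a(u)]\le\|u\|_2^2 .$$

We compare the random scores $a_j$ with the deterministic scores

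$$\pi_j=\frac{p_je^{q_j}}Z,\qquad Z=\sum_ip_ie^{q_i}.$$

Put $\beta_\delta=2K\exp(-\delta^2Np_{\min}/27)$ and $\beta=\beta_1$. The prompt lengths in our theorems ensure $\beta\le1/2$, which we assume throughout.

**Lemma 3.** *For $\delta\in(0,1]$, there is an event $\mathcal E_\delta$ of probability at least $1-\beta_\delta$ on which $(1+\delta)^{-1}\le a_j/\pi_j\le1+\delta$ for all $j$ and $q$. Moreover,*

$$\frac{\gamma^2}{16}(1-\pi_k)^2\le\mathcal L_k\le2(1-\pi_k)^2+\frac\beta2,\qquad g_k\ge\pi_k\Big(\mathcal L_k-\frac\beta2\Big).\tag{5}$$

Under (G), the queries decouple. GD becomes $q^+=q+hg$, where $h=\eta p_k=\Theta(\eta/K)$ and $h\le1$. Lemma 2 and Taylor's theorem give

$$\tfrac h2\|g\|_2^2\le\mathcal L_k-\mathcal L_k^+\le\tfrac{3h}2\|g\|_2^2.\tag{6}$$

Let $w_j=e^{-q_j}$. These variables start at $1$, and Lemma 2 gives

$$\prod_jw_j=1,\qquad0<w_k^+\le w_k\le1,\qquad w_j\pi_j=\frac{p_j}Z\le\frac\rho K.\tag{7}$$

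The last bound uses $Z\ge Kp_{\min}$, which is the AM–GM inequality. The total decrease of $w_k$ is at most one. The next lemma charges all other movement to this budget.

**Lemma 4.** *Assume (G). If $b>0$, $\mathcal L_k\ge b^2$ and $\beta\le b^2\min_j\pi_j$, then*

$$w_k-w_k^+\ge\frac{hw_kg_k}2\ge\frac{hp_kb^2}{4Z},\qquad|w_j^+-w_j|\le\frac{32\rho}b\,(w_k-w_k^+)\quad\text{for all }j.$$

Lemmas 2–4 are proved in Appendix A. For $b\in(0,1]$, let $t_b$ be the first time at which $\mathcal L_k\le b^2$.

### 5.2 Convergence Dynamics in the Aligned Regime

In Phase I, the target weight outruns the others, and $Z$ stays bounded.

**Proposition 3 (Phase I: Growth of the target weight).** *Under the assumptions of Theorem 1, $t_{\theta/8}\le CK^2/\eta$.*

In Phase II, the target holds at least half of the attention, and the loss decays like $1/t$.

**Proposition 4 (Phase II: Decay of the loss).** *Assume (G) and $\gamma>0$.*

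*(a) If $\beta\le\epsilon^2$, then $t_\epsilon\le t_{\gamma/8}+33/(h\epsilon^2)$.*

*(b) At every time $t$, we have $\mathcal L_k\ge c\gamma^4/(1+ht)$.*

The proofs are in Appendix B.

### 5.3 Plateaus in the General Regime

Without alignment, $Z$ can become very large, which slows the decrease of $w_k$. The product constraint in (7) limits this effect.

**Proposition 5 (Phase I: General upper bound).** *Assume (G). Let $b\in(0,1]$, $A=33\rho/b$ and $\beta\le b^2p_{\min}A^{-K}$. Then $t_b\le KA^K/h$, and $\min_j\pi_j\ge p_{\min}A^{-K}$ for all $t\le t_b$.*

The following instance attains this exponent. We may assume $1<\rho\le2$. Let $K=2m$. Each *rare* feature $k\le m$ has frequency $p=1/(m(1+\rho))$, and its *partner* $k'=k+m$ has frequency $\rho p$.

Let $\xi_1,\dots,\xi_m,\zeta_1,\dots,\zeta_m$ be independent uniform signs, except that $\xi_4=-\xi_1\xi_2\xi_3$. These variables are orthonormal, and the $\xi_i$ are never all equal. Define

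$$f(v_k)=\lambda\xi_k,\qquad f(v_{k'})=\lambda\big((1-\alpha)\xi_k+\alpha\zeta_k\big),\tag{8}$$

where

$$\nu=1-\frac1\rho,\qquad\sigma=\frac\nu{100},\qquad\lambda=\sqrt{\sigma/2},\qquad\alpha=\frac{400}{\lambda\nu^2\kappa}.$$

**Proposition 6 (Phase I: Exponential plateau).** *Under the assumptions of Theorem 2(b), every rare query in (8) has $t_{2/\kappa}\ge(K/\eta)(c\kappa)^K$.*

Both proofs are in Appendix C. The partner's label is almost correct and the partner is more frequent, so it captures the attention first. The target cannot recover until each of the other $K-2$ variables $w_j$ has grown to order $\kappa$. By then, the product constraint has forced $e^{q_{k'}}\ge(c\kappa)^{K-2}$, and progress is exponentially slow.

### 5.4 Convergence Dynamics under Preconditioning

Method (3) nearly conserves $Z$ to first order, so any growth of $q_k$ increases the target score. Let $\Psi_k=-\log\pi_k$, computed for query $k$.

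**Proposition 7 (One preconditioned step).** *Let the features be linearly independent and $\beta\le\tau^3$. Each step of (3) satisfies $\mathcal L_k^+\le\mathcal L_k$. If $\pi_k\ge\tau$, it also satisfies*

$$\Psi_k^+\le\Psi_k-\frac\eta4\mathcal L_k+\frac\tau4 .$$

The proof is in Appendix D.

## 6 Conclusions and Limitations

Whether GD learns in context in polynomial time depends on how task correlations interact with feature frequencies. We found the exact order of the time in an aligned regime and the exact exponent in the worst case. Preconditioning by the attention weights replaces $\kappa^K$ with $\kappa^2$, up to a logarithm.

Our upper bounds for plain GD need orthonormal features, and the guarantee for other features uses a different optimizer. The exponential lower bound needs stable step sizes and frequencies that are not exactly equal. Like [3, 4], we use population gradients and a single head. The loss then depends on the tasks only through their second moments on the features, so nonlinearity matters only through those moments. Stochastic gradients and deeper models are not treated.

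## References

[1] T. Brown et al. Language models are few-shot learners. NeurIPS, 2020.

[2] S. Garg, D. Tsipras, P. Liang, G. Valiant. What can transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.

[3] Y. Huang, Y. Cheng, Y. Liang. In-context convergence of transformers. ICML, 2024. arXiv:2310.05249.

[4] H. Li, L. Duan, Y. Liang. Provable in-context learning of nonlinear regression with transformers. arXiv:2507.20443.

[5] R. Zhang, S. Frei, P. Bartlett. Trained transformers learn linear models in-context. JMLR, 2024.

[6] T. Yang, Y. Huang, Y. Liang, Y. Chi. In-context learning with representations: Contextual generalization of trained transformers. NeurIPS, 2024.

[7] Z. Li et al. One-layer transformer provably learns one-nearest neighbor in context. arXiv:2411.10830.

[8] M. Ching et al. Efficient and minimax optimal in-context nonparametric regression with transformers. arXiv:2601.15014.

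[9] A. Hsu, Z. Shen, W. Liao, R. Lai. Understanding in-context learning for nonlinear regression with transformers: Attention as featurizer. arXiv:2605.05176.

[10] J. Deng, D. Sow, S. Lin, Y. Liang. Theory on attention dynamics for out-of-distribution in-context learning. arXiv:2609.36448.

[11] G. Goel, M. Soltanolkotabi, P. Bartlett. Training dynamics of softmax self-attention: Fast global convergence via preconditioning. arXiv:2603.01514.

[12] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[13] J. Mei, C. Xiao, B. Dai, L. Li, C. Szepesvári, D. Schuurmans. Escaping the gravitational pull of softmax. NeurIPS, 2020.

[14] G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.

[15] D. A. Tarzanagh, Y. Li, X. Zhang, S. Oymak. Max-margin token selection in attention mechanism. arXiv:2306.13596.

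[16] A. Varre, M. Rofin, N. Flammarion. Gradient flow polarizes softmax outputs towards low-entropy solutions. arXiv:2603.06248.

[17] J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.

[18] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. JMLR, 2021.

[19] L. Xiao. On the convergence rates of policy gradient methods. JMLR, 2022.

# Appendix

Appendix A proves the lemmas. Appendices B–D each prove the propositions for one regime and then the corresponding theorem. Appendix E proves Propositions 1 and 2. We take $B=1$ unless $B$ is displayed.

## A Proofs of Lemmas 1–4

**Proof of Lemma 1.** Since $\sum_ja_j=1$, we have $\hat y-f(v_k)=r$. The task is independent of the counts, which gives the formula for $\mathcal L_k$. Since $\phi_k=0$, the error $r$ is $1-a_k$ times a convex combination of $\{\phi_j:j\ne k\}$. Every such combination has norm in $[\gamma,B]$. ∎

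**Proof of Lemma 2.** Differentiate along $u$, and write $\bar u=\sum_ja_ju_j$. Then $a_j'=a_j(u_j-\bar u)$, so

$$r'=\sum_ja_j(u_j-\bar u)\phi_j=\sum_ja_ju_j(\phi_j-r),\qquad r''=\sum_ja_j(u_j-\bar u)^2(\phi_j-r).$$

The first identity gives the formula for $g_j$. Its three consequences follow from $\phi_k=0$, from $\sum_ja_j(r-\phi_j)=0$, and from $\|\phi_j-r\|\le1$.

By Cauchy–Schwarz, $\|r'\|^2\le(1-a_k)\operatorname{Var}_a(u)$. Also $|\langle r,r''\rangle|\le(1-a_k)\operatorname{Var}_a(u)$. The second derivative of $\frac12\|r\|^2$ is $\|r'\|^2+\langle r,r''\rangle$, which gives the first Hessian bound. The second follows from $\operatorname{Var}_a(u)\le\frac14(\max u-\min u)^2\le\frac12\|u\|_2^2$. ∎

**Proof of Lemma 3.** Let $\mathcal E_\delta$ be the event that $|n_j-Np_j|\le\delta Np_j/3$ for all $j$. The multiplicative Chernoff bound and a union bound give $\mathbb P(\mathcal E_\delta^c)\le\beta_\delta$. On $\mathcal E_\delta$, both $a_j/\pi_j$ and its reciprocal are at most $(1+\delta/3)/(1-\delta/3)\le1+\delta$.

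Summing over $j\ne k$ shows that, on $\mathcal E_1$, the quantities $1-a_k$ and $1-\pi_k$ agree within a factor of $2$. Lemma 1 and $\beta\le1/2$ now give the bounds on $\mathcal L_k$. Finally,

$$g_k\ge\frac{\pi_k}2\,\mathbb E[\|r\|^2\mathbf 1_{\mathcal E_1}]\ge\frac{\pi_k}2(2\mathcal L_k-\beta).\qquad∎$$

**Proof of Lemma 4.** Lemmas 2 and 3, with $\beta\le\pi_j\mathcal L_k$, give

$$g_k\ge\tfrac12\pi_k\mathcal L_k,\qquad|g_j|\le2\pi_j\sqrt{2\mathcal L_k}+\beta\le4\pi_j\sqrt{\mathcal L_k}.$$

We have $|hg_j|\le1$. Use $1-e^{-u}\ge u/2$ on $[0,1]$, and $|e^{-u}-1|\le2|u|$ on $[-1,1]$. Since $w_j\pi_j=p_j/Z$,

$$w_k-w_k^+\ge\frac{hw_kg_k}2\ge\frac{hp_k\mathcal L_k}{4Z},\qquad|w_j^+-w_j|\le\frac{8hp_j\sqrt{\mathcal L_k}}Z .$$

The claims follow from $\mathcal L_k\ge b^2$ and $p_j\le\rho p_k$. ∎

## B Proofs for the Aligned Regime

### B.1 Proof of Proposition 3

Write the spectral assumption as $\|\Sigma\|_{\rm op}\le\delta^2K$, where $\delta$ is sufficiently small in terms of $\rho$ and $\theta$. In this proof, the constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $\delta$.

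Let $\psi_j=f(v_j)-f_0$. The average of the $\psi_j$ has norm at most $\delta$. Its distance from each $\psi_j$ lies in $[\theta(1-1/K),1]$. Hence $\theta/2\le\|\psi_j\|\le2$. Since $\Sigma_{kk}\le\delta^2K$, we also get $1/K=O(\delta^2)$.

Put $b=\theta/8$. We prove by induction that, for all $t\le t_b$,

$$\theta/4\le w_j\le33\rho/b\qquad(j\ne k).\tag{9}$$

Consider a time $t<t_b$ at which (9) holds. The prompt length ensures $\beta\le b^2$, so (5) gives $1-\pi_k\ge b/2$. Also $Z(1-\pi_k)=\sum_{j\ne k}p_j/w_j\le4/\theta$. Therefore

$$Z=O(1),\qquad\min_j\pi_j=\Omega(1/K),\qquad\max_{j\ne k}\pi_j=O(1/K).$$

With a large enough constant in the bound on $N$, we have $\beta\le\beta_\delta\le\min\{b^2,\delta\}\min_j\pi_j$. Thus Lemma 4 applies, and summing it over the steps so far gives the upper bound in (9) at the next time. For the lower bound we distinguish two kinds of step.

*Steps with $\pi_k\le\delta$.* On $\mathcal E_\delta$, the vector $\bar\psi=\sum_ja_j\psi_j$ satisfies

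$$\|\bar\psi\|\le2a_k+\delta\sqrt K\Big(\sum_{j\ne k}a_j^2\Big)^{1/2}=O(\delta).$$

On this event, $\langle r-\phi_j,r\rangle=\langle\bar\psi-\psi_j,\bar\psi-\psi_k\rangle=\Sigma_{jk}+O(\delta)$. It follows that $g_j=\pi_j(\Sigma_{jk}+O(\delta))$ for every $j$, including $j=k$. In particular $|hg_j|=O(\delta)$, so

$$w_j-w_j^+=\frac{hp_j}Z\big(\Sigma_{jk}+O(\delta)\big).$$

By (4) and $\Sigma_{kk}\ge\theta^2/4$, for small $\delta$ this gives $w_j-w_j^+\le(1-\theta/2)(w_k-w_k^+)$ for $j\ne k$. These steps decrease $w_j$ by at most $1-\theta/2$ in total.

*Steps with $\pi_k>\delta$.* Here (7) gives $w_k\le\rho/(K\delta)=O(\delta)$. Since $w_k$ is positive and nonincreasing, its total decrease over these steps is $O(\delta)$. By Lemma 4, they change $w_j$ by $O(\delta)$ in total.

Together, $w_j\ge\theta/2-O(\delta)\ge\theta/4$, which closes the induction.

Since $Z=O(1)$, Lemma 4 shows that each step before $t_b$ decreases $w_k$ by $\Omega(hp_k)=\Omega(\eta/K^2)$. Hence $t_b=O(K^2/\eta)$. ∎

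### B.2 Proof of Proposition 4

(a) By (6), $\mathcal L_k\le\gamma^2/64$ at all times from $t_{\gamma/8}$ on. By (5), $\pi_k\ge1/2$ at those times. While $\mathcal L_k>\epsilon^2\ge\beta$, (5) also gives $g_k\ge\mathcal L_k/4$. Then (6) yields $\mathcal L_k^+\le\mathcal L_k-h\mathcal L_k^2/32$. So $1/\mathcal L_k$ grows by at least $h/32$ per step, which proves the claim.

(b) We have $\sum_ja_j\|\phi_j-r\|\le2(1-a_k)\le2\|r\|/\gamma$. Hence $\|g\|_2\le\|g\|_1\le4\mathcal L_k/\gamma$, and (6) gives $\mathcal L_k-\mathcal L_k^+\le24h\mathcal L_k^2/\gamma^2$.

Each weight moves by at most $1$ in a step, so $1-a_k^+\ge e^{-2}(1-a_k)$. Lemma 1 then gives $\mathcal L_k^+\ge e^{-4}\gamma^2\mathcal L_k$. Therefore

$$\frac1{\mathcal L_k^+}-\frac1{\mathcal L_k}\le\frac{24e^4h}{\gamma^4}.$$

At time $0$, Jensen's inequality gives $\mathcal L_k\ge\frac12\gamma^2(1-p_k)^2$, and $1-p_k\ge1/(1+\rho)$. Summing over the steps and using $\gamma\le1$ finishes the proof. ∎

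### B.3 Proof of Theorem 1

Apply Propositions 3 and 4(a), with $\gamma=\theta$, to every query. Since each $\mathcal L_k$ is nonincreasing, this proves the upper bound.

Proposition 4(b) gives $\mathcal L\ge c/(1+\eta t/K)$. For $\epsilon$ below a small enough constant, it follows that $T(\epsilon)\ge cK/(\eta\epsilon^2)$.

While $\|q\|_\infty\le1$, we have $e^{-2}n_j/N\le a_j\le e^2n_j/N$, and hence $|hg_j|\le e^2\eta p_{\max}^2$. By induction, $\|q\|_\infty\le1$ for every query and all $t\le1/(e^2\eta p_{\max}^2)$. At those times, $\mathcal L_k\ge\frac12\theta^2e^{-4}(1-p_k)^2>\epsilon^2$. Thus $T(\epsilon)\ge cK^2/\eta$ as well. ∎

## C Proofs for the General Regime

### C.1 Proof of Proposition 5

Suppose that $w_j\le A$ for all $j$. By (7), $e^{q_j}=\prod_{i\ne j}w_i\le A^{K-1}$. So $Z\le A^{K-1}$ and $\pi_j\ge p_{\min}A^{-K}$. If also $t<t_b$, Lemma 4 applies. Summing it shows inductively that $w_j\le1+32\rho/b\le A$ for all $t\le t_b$.

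For $j\ne k$, the product above contains $w_k\le1$, so $e^{q_j}\le A^{K-2}$. Hence $1/\pi_k\le1+w_kA^{K-2}/p_k$. For $t<t_b$, (5) and Lemma 4 give

$$\frac{hb^2}2\le\frac{hg_k}{\pi_k}\le(q_k^+-q_k)+\frac{2A^{K-2}}{p_k}(w_k-w_k^+).$$

Sum over the first $t\le t_b$ steps. Since $q_k\le K\log A$ and $K\ge3$,

$$\frac{hb^2t}2\le K\log A+2\rho KA^{K-2}\le3\rho KA^{K-2}.$$

As $6\rho/b^2\le A^2$, we conclude that $t_b\le KA^K/h$. ∎

### C.2 Proof of Proposition 6

Since $\kappa\ge C$, we may assume that $\Lambda:=\nu/(48\alpha)\ge2$. Note that $\Lambda=\Theta(\kappa)$. Put $b=2/\kappa=\lambda\alpha\nu^2/200$.

**Step 1: The instance is admissible.** All task values lie in $[-\lambda,\lambda]$, and $2\lambda\le1$. For every feature, some rare feature has a value of the opposite sign. Thus $\lambda\le\max_j|f(v_j)-f(v_i)|\le1$ for every $i$ and every task.

For a rare query $k$, we have $\langle\phi_j,\xi_k\rangle\le-\lambda\alpha$ for all $j\ne k$. For the query $k'$, we have $\langle\phi_j,\zeta_k\rangle=-\lambda\alpha$ for all $j\ne k'$. So the margin is at least $\lambda\alpha\ge1/\kappa\ge\gamma$.

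**Step 2: Estimates of the gradient.** Fix a rare query $k$, and let $J$ be the set of indices other than $k$ and $k'$. For $i,j\in J$,

$$\|\phi_{k'}\|^2=2\alpha^2\lambda^2,\qquad\langle\phi_{k'},\phi_j\rangle=\alpha\lambda^2,\qquad\lambda^2\le\langle\phi_i,\phi_j\rangle\le2\lambda^2.$$

Let $\bar r=\sum_j\pi_j\phi_j$ and $\mu=\alpha\pi_{k'}+\sum_{j\in J}\pi_j$. Then

$$\langle\phi_{k'},\bar r\rangle\le2\alpha\lambda^2\mu,\qquad\langle\phi_j,\bar r\rangle\ge\lambda^2\mu\quad(j\in J).\tag{10}$$

Write $g_j=G_j-H_j$, where $G_j=\mathbb E[a_j\|r\|^2]$ and $H_j=\mathbb E[a_j\langle\phi_j,r\rangle]$. Note that $H_k=0$. The integrands are homogeneous polynomials in $a$ of degree at most three, with nonnegative coefficients. They are bounded by $2\lambda^2=\sigma$, so $|hg_j|\le\sigma$.

Let $A=33\rho/b$ and $\delta=\sigma/8$. Since $\kappa\le1/\epsilon$, the assumption $N\ge CK^2\log(1/\epsilon)$ gives the hypothesis of Proposition 5, and also

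$$\beta_\delta\le\frac\sigma2\,\lambda^2\alpha^2(pA^{-K})^3.$$

By Proposition 5, $t_b$ is finite. Before that time, each integrand other than that of $H_k$ is at least $\lambda^2\alpha^2(pA^{-K})^3$ at $a=\pi$. On $\mathcal E_\delta$, each integrand is within a factor $1\pm\sigma/2$ of its value at $\pi$. Hence, for $t<t_b$,

$$G_j\in(1\pm\sigma)\,\pi_j\|\bar r\|^2,\qquad H_j\in(1\pm\sigma)\,\pi_j\langle\phi_j,\bar r\rangle.\tag{11}$$

**Step 3: Accumulated movement.** Define $X_t$ and $Y_t$ by $X_0=Y_0=0$ and

$$X^+-X=\frac{hp\|\bar r\|^2}Z,\qquad Y^+-Y=\frac{hp\lambda^2\mu}Z .$$

The inequalities $1-u\le e^{-u}\le1-u+\sigma|u|$, valid for $|u|\le\sigma$, give

$$-hw_j(G_j-H_j)\le w_j^+-w_j\le-(1-\sigma)hw_jG_j+(1+\sigma)hw_jH_j .$$

Insert (10), (11) and $w_j\pi_j=p_j/Z$, and sum over time. For $t\le t_b$ and $j\in J$, we obtain

$$w_k\ge1-(1+\sigma)X_t,\qquad w_j\ge1-3X_t+\tfrac12Y_t,\qquad w_{k'}\le1-(1-2\sigma)\rho X_t+3\rho\alpha Y_t.\tag{12}$$

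**Step 4: The loss is large while $\alpha Y_t\le\nu/6$.** Suppose $t\le t_b$ and $\alpha Y_t\le\nu/6$. Since $w_{k'}>0$, (12) gives

$$(1-2\sigma)X_t\le\frac1\rho+\frac\nu2=1-\frac\nu2 .$$

Consequently,

$$X_t\le1,\qquad w_k\ge\nu/2-3\sigma\ge\nu/4.\tag{13}$$

Because $\prod_{j\ne k}e^{q_j}=w_k\le1$, some $j\ne k$ has $e^{q_j}\ge w_k$. As $p_j\ge p_k$, this gives $(1-\pi_k)/\pi_k\ge w_k^2$, and so $1-\pi_k\ge\nu^2/32$. Applying (5) with margin $\lambda\alpha$ yields $\mathcal L_k\ge(\lambda\alpha\nu^2/128)^2>b^2$. We conclude that $\alpha Y_{t_b}>\nu/6$.

**Step 5: $Y_t$ grows slowly.** Call $t<t_b$ a *plateau time* if $\nu/12\le\alpha Y_t\le\nu/6$. At such a time, (12) and (13) give $w_j\ge2\Lambda-2\ge\Lambda$ for all $j\in J$. By (7),

$$\frac Zp\ge\frac1{w_{k'}}=w_k\prod_{j\in J}w_j\ge\frac\nu4\Lambda^{K-2}.$$

Since $K\le2^{K-2}$, it follows that

$$\sum_{j\in J}\pi_j\le\frac{2Kp}{\Lambda Z}\le\frac{8K}\nu\Lambda^{1-K}\le\frac8{\nu\Lambda}.$$

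Thus $\mu\le C/\Lambda$, and a step from a plateau time increases $\alpha Y$ by at most $Ch\Lambda^{-K}$.

Any single step increases $\alpha Y$ by at most $\lambda^2=\nu/200$. By Step 4, the steps from plateau times must therefore contribute at least $\nu/12-\nu/200$ in total. Hence $t_b\ge c\Lambda^K/h$. Finally, $h=\eta p\le\eta/K$ and $\Lambda=\Theta(\kappa)$. ∎

### C.3 Proofs of Theorem 2 and Corollary 1

**Theorem 2(a).** Take $b=\max\{\epsilon,\gamma/8\}$, so that $A=33\rho/b\le264\rho\kappa$. The prompt length ensures $\beta\le\epsilon^2p_{\min}A^{-K}$. Proposition 5 gives

$$t_b\le\frac{\rho K^2A^K}\eta\le\frac K\eta(C\kappa)^K.$$

If $b>\epsilon$, Proposition 4(a) adds at most $CK/(\eta\epsilon^2)$ steps. These bounds hold for every query, and each $\mathcal L_k$ is nonincreasing. ∎

**Theorem 2(b).** In (8), the rare features have total probability $1/(1+\rho)\ge1/3$. By Proposition 6, for all $t<(K/\eta)(c\kappa)^K$ we have $\mathcal L\ge\frac13(2/\kappa)^2>\epsilon^2$. This gives the first term.

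For the second term, keep the same frequencies and take $f(v_j)=\xi_j/2$, with $K$ orthonormal signs that are never all equal. The margin is at least $1/2\ge\gamma$. Proposition 4(b) gives $\mathcal L\ge c/(1+\eta t/K)$. Since $\epsilon\le1/\kappa\le1/C$, we get $T(\epsilon)\ge cK/(\eta\epsilon^2)$.

Both instances have the stated pointwise property. Choose the one with the larger bound, which is at least half of the sum. This choice does not depend on $\eta$. ∎

**Corollary 1.** Apply Theorem 2(b) with $B=L\Delta$ and $\gamma=\epsilon=B/\kappa$, where $\kappa\ge C$ is a constant with $c\kappa\ge2$. For large $K$, the assumption $N\ge K^3$ suffices. Each task extends to the $L$-Lipschitz function $x\mapsto\min_k\{f(v_k)+L\|x-v_k\|_2\}$ on $\mathbb R^d$. It is non-degenerate by the last sentence of Theorem 2(b). ∎

## D Proofs for Preconditioned Training

### D.1 Proof of Proposition 7

By linear independence, the map $D\mapsto(v_j^\top Dv_k)_{j,k}$ is onto $\mathbb R^{K\times K}$. The objective (3) therefore separates over these entries. For query $k$, put $u_j=v_j^\top Dv_k$ and $\tilde\pi_j=\pi_j+\tau p_j$. Its contribution to (3) is

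$$p_k\sum_j\Big(-g_ju_j+\frac{\tilde\pi_ju_j^2}{2\eta}\Big).$$

Hence $q^+=q+u$ with $u_j=\eta g_j/\tilde\pi_j$. Recall that $\eta=1/(32s)$ and $\max\{\tau,1-\pi_k\}\le s\le1$.

**Descent.** Lemma 3 and $\beta\le\tau^3\le s\tau p_j$ give

$$\mathbb E[a_j]\le2\tilde\pi_j,\qquad|g_j|\le\mathbb E[a_j(1-a_k)]\le4s\tilde\pi_j .$$

Thus $\|u\|_\infty\le1/8$. Along the segment from $q$ to $q+u$, each $a_j$, and hence also $1-a_k$, grows by a factor of at most $e^{1/4}$. Lemma 2 and Taylor's theorem give

$$\mathcal L_k^+\le\mathcal L_k-\sum_jg_ju_j+e^{1/2}\sum_j\mathbb E[a_j(1-a_k)]\,u_j^2\le\mathcal L_k-(32-4e^{1/2})\,s\sum_j\tilde\pi_ju_j^2\le\mathcal L_k .$$

**Potential.** Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\Psi_k^+-\Psi_k=\log\sum_j\pi_je^{u_j}-u_k\le\sum_j\pi_ju_j+\sum_j\tilde\pi_ju_j^2-u_k.\tag{14}$$

We bound the three terms in turn.

First, $\sum_j\tilde\pi_ju_j=\eta\sum_jg_j=0$. So $\sum_j\pi_ju_j=-\tau\sum_jp_ju_j\le\tau/8$.

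Second, Cauchy–Schwarz gives $g_j^2\le\mathbb E[a_j]\,\mathbb E[a_j\|\phi_j-r\|^2\|r\|^2]$. Also $\sum_ja_j\|\phi_j-r\|^2\le\sum_ja_j\|\phi_j\|^2\le1-a_k$, and $1-a_k\le2s$ on $\mathcal E_1$. Therefore

$$\sum_j\tilde\pi_ju_j^2\le2\eta^2\,\mathbb E[(1-a_k)\|r\|^2]\le\eta^2(8s\mathcal L_k+2\beta)=\frac\eta4\mathcal L_k+2\eta^2\beta .$$

Third, $\pi_k\ge\tau$ implies $\tilde\pi_k\le2\pi_k$. By (5), $u_k\ge\frac\eta2\mathcal L_k-\frac{\eta\beta}4$.

Finally, $\eta\le1/(32\tau)$ and $\beta\le\tau^3$ give $2\eta^2\beta+\eta\beta/4\le\tau/8$. Substituting into (14) proves the claim. ∎

### D.2 Proof of Theorem 3

Since $K\le1/p_{\min}$, the prompt length ensures $\beta\le\tau^3$. By Proposition 7, every $\mathcal L_k$ is nonincreasing.

**Case $\gamma\le\epsilon$.** We always have $\eta\ge1/32$. While $\mathcal L_k>\epsilon^2$ and $\pi_k\ge\tau$, each step decreases $\Psi_k$ by at least $\epsilon^2/128-\tau/4\ge\epsilon^2/256$. By induction, $\pi_k\ge p_k\ge\tau$ for as long as $\mathcal L_k>\epsilon^2$. Since $\Psi_k$ starts at $\log(1/p_k)$ and is nonnegative,

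$$T(\epsilon)\le256\,\epsilon^{-2}\log(1/p_{\min}).$$

**Case $\gamma>\epsilon$.** Let $M=\max_k\Psi_k$, which starts at $\log(1/p_{\min})$. Consider a step at which $M\le\log(1/p_{\min})$ and $1-e^{-M}\ge\epsilon/2$. Then $s=1-e^{-M}$, every query has $\pi_k\ge\tau$, and $\tau/4\le2^{-14}\gamma^2s$. There are two kinds of query.

- If $\Psi_k\ge M/2$, then $1-\pi_k\ge1-e^{-M/2}\ge s/2$. By (5), $\mathcal L_k\ge\gamma^2s^2/64$, so $\eta\mathcal L_k/4\ge2^{-13}\gamma^2s$. Hence $\Psi_k^+\le M-2^{-14}\gamma^2s$.

- If $\Psi_k<M/2$, then $\Psi_k^+\le M/2+\tau/4\le M-2^{-14}\gamma^2s$, because $s\le M$ and $\gamma\le1$.

Thus $M^+\le M-2^{-14}\gamma^2s$, and the upper bound on $M$ persists. Using $e^{-u}\le1-u/2$ on $[0,1]$ and $se^M=e^M-1$, we get

$$e^{M^+}-1\le(1-2^{-15}\gamma^2)(e^M-1).$$

Since $1-e^{-M}\le e^M-1$, every query has $1-\pi_k<\epsilon/2$ at some common time within the first $\lceil2^{15}\gamma^{-2}\log(2/(\epsilon p_{\min}))\rceil$ steps. At that time, (5) gives $\mathcal L\le\epsilon^2/2+\beta/2\le\epsilon^2$. ∎

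## E Proofs of Propositions 1 and 2

**Proposition 1.** Lemma 1 gives $\sum_kp_k\,\mathbb E(1-a_k)^2\le2\epsilon^2/\gamma^2$, where $a_k$ is computed for query $k$. The attention scores do not depend on the labels. On the new function, the error at query $k$ is therefore at most $B'(1-a_k)$ in absolute value. Squaring and averaging proves the claim. ∎

**Proposition 2.** (a) Let the $f(v_k)$ be independent and uniform on $\{\pm B/2\}$. The query feature is absent from the prompt with probability $(1-1/K)^N\ge e^{-N/(K-1)}$. On that event, its label is independent of everything observed. Every predictor thus has loss at least $\frac{B^2}8e^{-N/(K-1)}$.

(b) Let $f(\pm e_i)=\xi_i$, with independent uniform signs $\xi_i$. Negating the query preserves its distribution and its label. It has the same effect on $\hat y$ as negating $Q$. So $\mathcal L(-Q)=\mathcal L(Q)$ and $\nabla\mathcal L(0)=0$, and both methods stay at $Q=0$.

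At $Q=0$ and query $\pm e_i$, the coefficient of $\xi_i$ in $r$ has mean $-(1-1/d)$. Jensen's inequality gives $\mathcal L(0)\ge\frac12(1-1/d)^2\ge1/8$. ∎
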